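# When Larger Master-Worker Clusters Wait Longer: Least-Loaded Placement of Single-Slot and Whole-Node Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard model of a Master-Worker compute cluster keeps jobs in one first-in first-out queue and places each on the least loaded node. Its delay has been approximated by that of an $M/G/c$ queue, on the premise that unequal resource requests change little. We test this premise for Poisson arrivals of single-task jobs with exponential service times, each requesting either one slot or a whole node. We first show that at any load below one, the cluster is stable once the number of nodes $N$ is large. We then show that delay is governed by $x$, the mean number of single-slot jobs per node left over by the whole-node jobs. For non-integer $x>1$, the mean waiting time is of exact order $N^{\lfloor x\rfloor-2}$. For non-integer $x>2$, we find the leading constant and prove that the waiting time is asymptotically exponential. Delay at a fixed load can therefore grow polynomially with the cluster size, while the $M/G/c$ approximation tends to zero. Finally, we show that using idle nodes only as a last resort for single-slot jobs makes the mean wait vanish faster than every power of $N$.

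## I. Introduction

Compute clusters are built large so that fluctuations in demand average out. In the classical multi-server queue, scaling the servers and the traffic together drives the waiting time to zero.

Aktaş and Soljanin [1] model a Kubernetes-style cluster as $N$ nodes of capacity $C$, fed by one first-in first-out (FIFO) queue. Each task requests a random amount $R$ of capacity and goes to the least loaded node. They approximate this system by an $M/G/c$ queue in order to tune redundancy and relaunch policies. Their analysis takes $R=1$, and they expect it to carry over to random $R$. When does a cluster with random requests still behave like one pool of capacity, and how long do jobs wait when it does not?

Practitioners know that spreading small jobs fragments a cluster [2], and that fragmentation can account for much of the observed queueing delay [3]. The existing theory addresses neighboring models. With equal requests and no central queue, Mukherjee et al. [4] show that least-loaded placement keeps almost all nodes at two adjacent occupancy levels. The multiserver-job literature allows unequal requests and FIFO blocking, but draws the requests from a single pool [5], [6], [7]. There, waiting vanishes when the requests are bounded and the load is fixed. Work on packing constraints respects node boundaries, but concerns throughput-optimal schedulers [8] or the number of nodes used when nobody queues [9], [10]. We know of no delay asymptotics for a FIFO queue with least-loaded placement and unequal requests.

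This paper answers the question for single-task jobs with exponential service times and $R\in\{1,C\}$. In a large cluster, fragmentation costs no throughput, but it can cost a great deal of delay. As the load rises, the mean wait passes through the orders $N^{-1},1,N,\dots,N^{C-3}$, apart from finitely many boundary loads that we do not treat. For example, with $C=10$ as in [1] and one job in ten requesting a whole node, it grows like $N$ at load $0.5$ and like $N^4$ at load $0.8$. A small change in the placement rule removes the effect.

Our proofs use stationary drift identities, in the spirit of [11], [12]. The number of nodes open to whole-node jobs acts on the queue as an *inert drift* in the sense of Knight [13]. Banerjee, Burdzy and Duarte [14] found Gaussian and exponential stationary marginals for a diffusion with inert drift and gravity. Their result suggested the form of our limit, although we do not use it in the proof.

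## II. System Model

**System architecture and job arrivals:** There are $N$ nodes with $C\ge2$ slots each. Single-task jobs arrive as a Poisson process of rate $\lambda N$ and have independent $\mathrm{Exp}(1)$ service times. Independently of everything else, a job is *small* ($R=1$) with probability $p\in(0,1)$ and *large* ($R=C$) with probability $q=1-p$. Put
$$a=p\lambda,\quad b=q\lambda,\quad \rho=\frac aC+b,\quad x=\frac{a}{1-b},\quad m=\lfloor x\rfloor .$$
We fix $C,p,\lambda$ with load $\rho<1$, so that $x<C$, and let $N\to\infty$. The stationary waiting time is denoted by $W$.

**Scheduling:** The head of the FIFO queue is dispatched as soon as it fits on a node, and running jobs are never moved. Under *Least-loaded*, a small job goes to a node with the fewest occupied slots. Under an *Idle-last* rule, it goes to an idle node only if no other node has a free slot, and the choice among the other nodes is any function of the current occupancies. Best-Fit is an example. The rule is Least-loaded unless stated otherwise.

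**State of the cluster:** A node that runs $i\ge1$ small jobs is *shared* and has *level* $i$. Let $L_i$ count these nodes, and put $L=\sum_iL_i$ and $S=\sum_i iL_i$. Let $Y$ count the running large jobs, $I$ the idle nodes, and $Q$ the waiting jobs. Then $K=Y+I=N-L$ nodes are free of small jobs.

We reveal a job's type only when it reaches the head of the queue. The counts above, together with the type of the head, form a Markov chain. The empty state is reachable from every state, and we work on its communicating class. The total transition rate is at most $\Lambda/2$, where $\Lambda=2(\lambda+C)N$. If $Q\ge1$ then $I=0$. A small job waits at the head only if every slot is taken, and we call such a state *jammed*.

The count $K$ rises by one at rate $L_1$, when a shared node loses its last job. We call this an *evacuation*. It falls by one when a small job takes an idle node. We call this a *capture*; its rate is
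$$\Gamma=aN\,1\{I\ge1\}+Y\,1\{\text{jammed}\}.$$
Define
$$X=Y+1\{\text{head large}\}+q(Q-1)_+,$$
$$U=q\,(S+1\{\text{head small}\})-p\,(Y+1\{\text{head large}\}).$$
Thus $X$ is the conditional mean number of large jobs present. Revealing a type changes neither $X$ nor $U$ on average. With $\mathcal G$ the generator, we therefore have
$$Y=\min(X,K),\qquad \mathcal GX=bN-Y,\qquad \mathcal GU=-U+O(1).\tag{1}$$

**Notation and tools for analysis:** Constants $c,c_j$ do not depend on $N$, and $N$ is always taken large enough. We write $\langle\xi\rangle$ for the rate-weighted sum of $\xi$ over the transitions out of the current state, so that $\mathcal Gf=\langle\Delta f\rangle$. A superscript $\circ$ means that captures are omitted from the sum.

Let $G$ be the number of small jobs that precede the first large one in the sequence of unrevealed types, so $\Pr\{G\ge i\}=p^i$. A completion frees at most one node, which a waiting head takes at once. Hence one transition reveals at most $1+G$ types and dispatches at most one large job.

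Call $f$ *tame* if $|\Delta f|\le c(1+G)$. The functions $X$, $U$ and $K$ are tame. For tame $f$ and $j\ge2$, Taylor's formula gives
$$\mathcal Gf_+^j\le jf_+^{j-1}\mathcal Gf+c_jN(1+f_+^{j-2}).\tag{2}$$
By (1), (2) and Young's inequality,
$$\mathcal Gf_+^j\le-f_+^j+c_jN^{j/2}\qquad\text{for } f=\pm U\text{ and }f=bN-X.\tag{3}$$

Finally, $qS\le U+pK+1$ and $(m+1)(1-b)>a=pb/q$. We can thus fix a small $\delta>0$ such that
$$(m+1)L-S\ge\delta N\quad\text{on}\quad\mathcal A=\{K\le(b+2\delta)N,\ |U|\le\delta N\}.\tag{4}$$
Since $m+1\le C$, a state in $\mathcal A$ has at least $\delta N$ free slots on shared nodes. In particular it is not jammed.

## III. Waiting under least-loaded placement

**Theorem 1.** *In the model of Sec. II with $\rho<1$, the cluster is stable under Least-loaded for all large $N$. As $N\to\infty$:*

*(a) If $x<1$, then $\mathbb E[W]$ is exponentially small in $N$.*

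*(b) If $1<x<2$, then $\mathbb E[W]=\Theta(1/N)$.*

*(c) If $x>2$ is not an integer, then $W/w_N$ converges to $\mathrm{Exp}(1)$ in distribution and in all moments, where*
$$w_N=\frac{q\,(m+1)(x-m)}{m!\,(m+1-x)}\,(pq\lambda N)^{m-2}.\tag{5}$$

**Theorem 2.** *In the same model with $\rho<1$, every Idle-last rule is stable for all large $N$ and has $\mathbb E[W]=O(N^{-j})$ for every $j$.*

For this workload, the waiting term of the $M/G/c$ approximation [1, Claim 1] is at most $\rho/(\lambda N(1-\rho))$. In case (c) it is too small by a factor of order at least $N^{m-1}$. Splitting the cluster and its traffic into two independent halves divides the true mean wait by $2^{m-2}$ in the limit. Table I gives an example.

| $\rho$ | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 |
|---|---|---|---|---|---|---|
| $x$ | 1.69 | 2.40 | 3.21 | 4.15 | 5.25 | 6.55 |
| $\mathbb E[W]$ | $\Theta(1/N)$ | $0.1$ | $4.3\cdot10^{-3}N$ | $3.1\cdot10^{-4}N^2$ | $6.1\cdot10^{-5}N^3$ | $2.4\cdot10^{-5}N^4$ |

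*Table I. Leading term of the mean wait under Least-loaded, in mean service times, for $C=10$ and $p=0.9$.*

**Why the queue grows:** The following heuristic guides the proof. Large jobs need about $bN$ nodes, so the shared nodes sit at levels $m$ and $m+1$. A node that drops below level $m$ is refilled in time of order $1/N$. Evacuations therefore occur at a total rate $\varepsilon$ of order only $N^{2-m}$.

When the queue empties, small jobs quickly capture idle nodes, until the large jobs are short of order $\sqrt N$ nodes. Recovering these takes time of order $\sqrt N/\varepsilon$. Meanwhile a backlog of order $N/\varepsilon$ builds up, and jobs wait for a time of order $1/\varepsilon$. We will see that the constant is one: $w_N$ is asymptotically the mean time between evacuations.

## IV. Stability and short waits

If $x<1$, then $\lambda<1$. Under either rule all nodes are busy whenever a job waits, so the queue is dominated by that of an $M/M/N$ system at load $\lambda$. This settles $m=0$ in both theorems. From now on $m\ge1$.

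**A lower bound on evacuations:** Let $M$ be the lowest level of a shared node, with $M=\infty$ if there is none. Define
$$\chi=\Lambda^{-M}1\{M<m\},\qquad P_k=(k-K-\chi)_+,\qquad \kappa=\delta N\Lambda^{1-m}.$$
The term $\chi$ gives partial credit for a node that is close to evacuation. Note that $\kappa=\Theta(N^{2-m})$.

**Lemma 1.** *Let $k\le(b+2\delta)N$ be an integer. Under either rule, on $\{|U|\le\delta N\}$,*
$$\mathcal G^\circ P_k\le-\kappa1\{K<k\},\qquad\langle|\Delta P_k|\rangle^\circ\le-3\,\mathcal G^\circ P_k.\tag{6}$$
*In every state,*
$$\mathcal GP_k\le-\kappa1\{K<k\}+2aN1\{I\ge1,K\le k\}+2\Lambda1\{|U|>\delta N\}.\tag{7}$$
*Under Idle-last the middle term can be dropped.*

*Proof.* If $K\ge k$, only a capture can change $P_k$. Suppose then that $K<k$ and $|U|\le\delta N$, so that (4) holds and $M\le m$. An evacuation has $\Delta P_k\le\chi-1$. Any other non-capture has $\Delta P_k=\chi-\chi'$, where $\chi'$ is the new value of $\chi$. The upward part of $\mathcal G^\circ P_k$ is thus at most $\Lambda\chi/2$.

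Completions on level-$M$ nodes occur at rate at least $L_M$. They are evacuations if $M=1$, and they give $\chi'=\Lambda^{1-M}$ otherwise. Hence
$$\mathcal G^\circ P_k\le\Lambda\chi/2-L_M\Lambda^{1-M}.$$
If $M<m$, this is at most $-\Lambda\chi/2\le-\kappa$. If $M=m$, then $\chi=0$ and $L_m\ge\delta N$ by (4), so it is again at most $-\kappa$. In both cases the upward part is at most $-\mathcal G^\circ P_k$, which proves (6).

For (7), use $|\Delta P_k|\le2\cdot1\{K\le k\}$, $\kappa\le\Lambda$, and the absence of jams on $\mathcal A$. Under Idle-last there are no captures from $\mathcal A$. ∎

**Lemma 2.** *Under either rule the chain is positive recurrent, and $\mathbb E[X^j]\le N^{c_j}$ for all $j$.*

*Proof.* Let $k=\lceil bN\rceil+2$ and
$$V=X+(N/\kappa)P_k+N^{m+1}\big(U/(\delta N)\big)^{2m+4}.$$
On $\{Q\ge1\}$ we have $I=0$ and $Y=K$. Since $N\Lambda/\kappa=O(N^m)$, relations (1), (3) and (7) give there
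$$\mathcal GV\le bN-K-N1\{K<k\}+O(1/N)\le-1.$$
The set $\{Q=0\}$ is finite, so Foster's criterion applies.

The jumps of $V$, and its values on $\{Q=0\}$, are at most $N^c$. For $t=N^{-2c-2}$ we get $\mathcal Ge^{tV}\le-(t/2)e^{tV}+O(N)$ in every state. So $\mathbb E[e^{tV}]=O(N/t)$, and $X\le V$ gives the moment bounds. ∎

**Negligible events:** A sequence is *negligible* if it is $O(N^{-j})$ for every $j$. An event is negligible if its stationary probability is. We use three abbreviations:

- $\xi\prec t_N$ means that $\{|\xi|>N^\eta t_N\}$ is negligible for every $\eta>0$.
- $s_N\lesssim t_N$ means that, for every $\eta>0$, $|s_N|\le N^\eta t_N$ up to a negligible term.
- $\tilde O(t_N)$ denotes such a sequence $s_N$.

Every function below is bounded by a polynomial in $N$ and $X$. By Lemma 2 it satisfies $\mathbb E[\mathcal Gf]=0$, and by Cauchy–Schwarz negligible events contribute negligibly to its mean. Taking means in (2) and using induction on $j$ gives the following criterion.

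**(D)** *If $f$ is tame and $\mathcal Gf\le-cN$ on $\{f>0\}$ outside a negligible event, for some $c>0$, then every moment of $f_+$ is $O(1)$.*

**Lemma 3.** *Under either rule, $U$, $(bN-X)_+$, $(bN-K)_+$ and $(bN-Y)_+$ are all $\prec\sqrt N$. Moreover $\mathbb E[Y]=bN$ and $\mathbb E|Y-bN|\lesssim\sqrt N$.*

*Proof.* The bounds for $U$ and $X$ follow from (3). If $I\ge1$ then $X<K$, so (7) yields
$$\kappa\Pr\{K<k\}\le2aN\Pr\{X<k\}+2\Lambda\Pr\{|U|>\delta N\}.$$
The right side is negligible for $k=\lfloor bN-N^{1/2+\eta}\rfloor$. The claims about $Y$ now follow from (1). ∎

*Proof of Theorem 2.* Let $k=\lfloor(b+\delta)N\rfloor$. By (7) without its middle term, $\{K<k\}$ is negligible. By (1), criterion (D) applies to $f=X-(b+\delta/2)N$. If $Q\ge1$ and $K\ge k$, then $X\ge k$ and $f\ge\delta N/3$. So $\{Q\ge1\}$ is negligible, and so is $\mathbb E[W]=\mathbb E[Q]/(\lambda N)$. ∎

*Proof of Theorem 1(b).* Take the same $k$ and $f=X-\min(K,k)$. Suppose that $f>0$, $|U|\le\delta N$ and $K\ge(b-\delta/2)N$. If $K\le k$, then $Q\ge1$ and $\Gamma=0$.

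For $K<k$ we get $\mathcal Gf=bN-K-L_1\le-\delta N/2$, since $L_1\ge2L-S\ge\delta N$. For $K\ge k$ we get $\mathcal Gf\le bN-k$. As $q(Q-1)_+\le f_+$, criterion (D) gives $\mathbb E[Q]=O(1)$, hence $\mathbb E[W]=O(1/N)$.

For the lower bound,
$$aN\Pr\{I\ge1\}\le\mathbb E[\Gamma]=\mathbb E[L_1]\le N-\mathbb E[Y]=(1-b)N.$$
A large arrival thus finds no idle node with probability at least $1-1/x$. It then waits at least until the next completion, which takes mean time at least $1/(CN)$. ∎

## V. How often a shared node empties

In this section and the next, the rule is Least-loaded and $2\le m<x<m+1$. Put $\varepsilon=1/w_N=\Theta(N^{2-m})$. We show that evacuations occur at rate $\varepsilon$, also when weighted by a slowly varying function of the state.

**Few nodes are below level $m$:** Let $D=mI+\sum_{i<m}(m-i)L_i$.

**Lemma 4.** *Every moment of $D$ is $O(1)$.*

*Proof.* Let $\beta=a-m(1-b)>0$. Give small jobs weight $1$ and large jobs weight $m$. Let $\Omega\le mQ$ be the conditional mean weight of the waiting jobs.

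Before any dispatch, completions raise $D$ at mean rate at most $mN$, and arrivals raise $\Omega$ at mean rate $(a+mb)N$. A dispatch lowers $D$ and $\Omega$ equally, unless $D=0$ at that moment. A transition contains at most $(G+m+1-D)_+$ such exceptional dispatches. Therefore
$$\mathcal G(D-\Omega)\le-\beta N+O(Np^D).$$

If $Q\ge1$ and $D\ge1$, the head is large. Small completions raise $D$ at mean rate at most $m(N-K)$. Large completions occur at rate $K$ and lower $D$ by $\min(G,Q-1,D)$. Since $\mathbb E[G]=p/q$, on $\{K\ge bN-N^{2/3}\}$ we get
$$\mathcal GD\le-\beta N+O\big(N^{2/3}+Np^Q+Np^D\big).$$

We interpolate between the two bounds. For a constant $A\ge1$, let $\psi(0)=0$. Let $\psi'$ equal $1$ on $[0,A]$, fall linearly to $0$ on $[A,2A]$, and vanish afterwards. The function $f=D-\psi(\Omega)-A$ is tame, and
$$\mathcal Gf=\psi'(\Omega)\,\mathcal G(D-\Omega)+(1-\psi'(\Omega))\,\mathcal GD+O(N/A).$$
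Here $f>0$ implies $D>A$, and $\psi'(\Omega)<1$ implies $Q>A/m$. For large $A$, criterion (D) applies by Lemma 3, and $D\le f_++3A$. ∎

In particular $I\le D\prec1$. Together with Lemma 3, this gives
$$\mathbb E|K-bN|+\mathbb E|S-aN|\lesssim\sqrt N,\qquad\Pr\{\mathcal A^c\}\lesssim N^{-1/2}.\tag{8}$$

**Each lower level costs a factor $N$:** For $1\le j\le m-1$, let
$$H_j=\sum_{i\le j}(j+1-i)L_i,\qquad u_j=\sum_{i=2}^{j+1}iL_i.$$
Then $L_1=H_1\le\dots\le H_{m-1}\le D$. The variable $H_j$ rises by one at rate $u_j$, and by at most $m$ at a capture. It has no other upward jumps.

**Lemma 5.** *We have $\mathbb E[H_j]\lesssim N^{j+1-m}$ for $j\le m-1$, and $\Pr\{H_j\ge2\}\lesssim N^{j-m}$ for $j\le m-2$. Also*
$$\mathbb E[\Gamma]=\mathbb E[L_1]\lesssim N^{2-m},\qquad\Pr\{Q\le1\}+\mathbb E[p^Q;\mathcal A]\lesssim N^{1-m}.\tag{9}$$

*Proof.* Let $e=\mathbb E[L_1]=\mathbb E[\Gamma]$, so that $\Pr\{I\ge1\}\le e/(aN)$. The event $\{Y<bN/2\}$ is negligible. Balancing the flows into and out of $\{I\ge1\}$ gives $\mathbb E[Y;Q=I=0]\le\lambda N\Pr\{I\ge1\}$. Hence $\Pr\{Q=0\}\lesssim e/N$.

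The set $\{Q=0\}$ is left at rate at most $\lambda N$. It is entered at rate at least $Y$ when $Q=1$, and at rate at least $Yp^{Q-1}$ from $\mathcal A\cap\{1\le Q\le\delta N\}$. Thus
$$\Pr\{Q\le1\}+\mathbb E[p^Q;\mathcal A]\lesssim e/N.$$

Let $j\le m-2$. If $H_j\ge1$ and $Q\ge2$, then $H_j$ falls at rate at least $pY$: a large job finishes, the large head replaces it, and the next job is small. We have $u_j\le mH_{j+1}$ and $e\le\mathbb E[H_{j+1}]$. So $\mathbb E[\mathcal GH_j]=0$ and $H_j\prec1$ give
$$\mathbb E[H_j]\lesssim\Pr\{H_j\ge1\}\lesssim\mathbb E[H_{j+1}]/N.$$
Downward induction from Lemma 4 proves the first claim and (9).

The same argument for $(H_j-1)_+$ gives
$$N\Pr\{H_j\ge2\}\lesssim\mathbb E[u_j;H_j\ge1]+e\lesssim N^{j+1-m}.\qquad∎$$

**The exact rate:** Define the scaled variables
$$\sigma=\sqrt{bN},\qquad v=\frac{K-bN}{\sigma},\qquad y=\frac{X-K}{\sigma},\qquad z=\frac{\varepsilon(X-bN)}{\sigma^2}.$$
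Call a function $g$ of the state *slow* if $|g|\le B$ and $|\Delta g|\le B(1+G)/\sigma$, where $B=c(1+v_-)^c$ for some constant $c$. Products of slow functions are slow, and $B\prec1$ by Lemma 3.

**Lemma 6.** *For slow $g$,*
$$\mathbb E[L_1g]=\varepsilon\big(\mathbb E[g]+\tilde O(N^{-1/2})\big).$$
*If $g$ depends only on $v$, the same formula holds for $\mathbb E[\Gamma g]$.*

*Proof.* We first climb from level $1$ to level $m-1$. Let $j\le m-2$. Then $u_j=(j+1)H_{j+1}+O(H_j)$. On $\{H_j=1,Q\ge2\}$, $H_j$ falls at rate $pK+O(1)$. Hence
$$\mathcal GH_j=(j+1)H_{j+1}-pKH_j+O\big(H_j+\Gamma+ND\,1\{H_j\ge2\text{ or }Q\le1\}\big).$$
By Lemma 5 the error has mean $\lesssim N^{j+1-m}$. Also
$$|\mathcal G(gH_j)-g\,\mathcal GH_j|\le cB(NH_j+u_j+\Gamma)/\sigma,$$
which has mean $\lesssim N^{j+3/2-m}$. Therefore
$$\mathbb E[pKgH_j]=(j+1)\mathbb E[gH_{j+1}]+\tilde O(N^{j+3/2-m}).$$

Apply this to $gr^j$ for $j=1,\dots,m-2$, where $r=bN/\max(K,bN/2)$ is slow. By (8), $\mathbb E|r-1|\lesssim N^{-1/2}$. Writing $H=H_{m-1}$, we obtain
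$$\mathbb E[gL_1]=(m-1)!\,(pbN)^{2-m}\big(\mathbb E[gH]+\tilde O(N^{-1/2})\big).\tag{10}$$
For $m=2$ this holds trivially.

Next we estimate the rate $u=u_{m-1}$ at which $H$ rises. With $\Xi=\sum_i(i-m-1)_+L_i$,
$$u=m\big((m+1)L-S+\Xi\big)+O(H).$$
Completions lower $\Xi$ at rate at least $\Xi$. A dispatch raises it only if $(m+1)L\le S$ at that moment. From $\mathcal A$ this requires $G\ge\delta N-m-1$. So $\mathbb E[\Xi]\lesssim N\Pr\{\mathcal A^c\}$, and (8) gives
$$\mathbb E|u/N-\bar u|\lesssim N^{-1/2},\qquad\bar u=m(m+1-x)(1-b).$$

Finally, let $\varphi(n)=n(n+1)/2+pn/q$. Then $\varphi(n+1)-\varphi(n)=n+1/q$, and induction on $n$ shows that
$$\varphi(n)-\mathbb E[\varphi((n-G)_+)]=\sum_{i=1}^np^i(n-i+1+p/q)=pn/q.$$
On $\mathcal A$ it follows that
$$\mathcal G\varphi(H)=u(H+1/q)-(p/q)KH+O\big((1+H)^2(L_1+\Gamma+Np^Q)\big).$$
The term $Np^Q$ covers an empty queue and a queue that runs out during the transition. Off $\mathcal A$, all terms are $O(N(1+H)^2)$.

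Divide $\mathbb E[\mathcal G(g\varphi(H))]=0$ by $N$ and use (8), (9) and the slowness of $g$. This gives
$$(a-\bar u)\,\mathbb E[gH]=(\bar u/q)\,\mathbb E[g]+\tilde O(N^{-1/2}).$$
Since $a-\bar u=(m+1)(x-m)(1-b)$, substitution in (10) proves the first claim.

The stationary flows from $K=k$ to $K=k-1$ and back are equal. So $\mathbb E[\Gamma g(v)]=\mathbb E[L_1g(v+1/\sigma)]$, which proves the second claim. ∎

## VI. From the evacuation rate to the waiting time

**When the queue is nearly empty:** These periods are rare, but they determine how many nodes the large jobs lose. We isolate them with test functions that decay exponentially in $y$.

**Lemma 7.** *All moments of $v_-$, and $\mathbb E|v|$, are $O(1)$. Every subsequential limit law of $v$ has a density, which is a multiple of $e^{-v^2/2}$ on $(-\infty,0)$.*

*Proof.* On $\mathcal A\cap\{Q\ge1\}$, an arrival has $\Delta X=q$. A large completion has $\Delta X=-q(1+G)$, whose second moment is $1+p$, with two exceptions. If $G\ge Q-1$, the jump is replaced by its conditional mean, which lowers the second moment by $p^Q$. The event $G\ge\delta N$ is exponentially unlikely. Hence on all of $\mathcal A$,
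$$\langle(\Delta X)^2\rangle=qbN+(1+p)K+O(1+L_1+Np^Q)=2\sigma^2+O(1+\sigma|v|+L_1+Np^Q).\tag{11}$$

Fix $\theta>0$. Let $\omega$ be smooth, equal to $e^{-\theta y}$ for $y\ge-1$, at least $1$ for $y\le0$, and bounded together with its derivatives. Since $y\ge-I/\sigma$, the event $\{y<-1/2\}$ is negligible. Let $h\ge0$ be either smooth with compact support on one side of $-\theta$, or equal to $(-v-\theta-1)_+^j$ with $j\ge3$. On the support of $h$, the state is in $\mathcal A$ outside a negligible event.

Expand the jumps of $h(v)\omega(y)$ to first order in $\Delta K$ and second order in $\Delta X$. The remainder in the generator is $O(h\omega/\sigma+B(L_1+\Gamma)/N)$, up to negligible terms. Using $\mathcal GX=-\sigma v+I$, (9) and (11), we obtain
$$\theta\,\mathbb E[(v+\theta+\zeta)\,h\,\omega]=\sigma^{-1}\mathbb E[(\Gamma-L_1)(h'+\theta h)\,\omega]+\tilde O(\varepsilon/N),\tag{12}$$
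where $\zeta=O((1+|v|+I)/\sigma)$. On the support of $h$, outside a negligible event, $v+\theta+\zeta$ has the sign of $v+\theta$ and is bounded away from zero.

By (9), the right side of (12) tends to zero. So $\mathbb E[h\omega]\to0$ for every such pair $(h,\theta)$. Taking a bump function $h$ and a large $\theta$ shows that $\Pr\{|v|\le A,\ y\le A\}\to0$ for every $A$. The polynomial choices of $h$ control the region $v\le-\theta-2$. Together these give $\mathbb E[|h'+\theta h|\,\omega]\to0$ for every pair.

The function $(h'+\theta h)\omega$ is slow, so by Lemma 6 the $L_1$ term in (12) is $o(\varepsilon/\sigma)$. At a capture from $\mathcal A$ we have $y=-I/\sigma$, so $\omega(y)-1\prec N^{-1/2}$. The right side of (12) is therefore $(\varepsilon/\sigma)(\mathbb E[h'+\theta h]+o(1))$. We conclude that
$$\begin{aligned}\liminf\mathbb E[h'+\theta h]&\ge0&&\text{if }\operatorname{supp}h\subset(-\theta,\infty),\\ \limsup\mathbb E[h'+\theta h]&\le0&&\text{if }\operatorname{supp}h\subset(-\infty,-\theta).\end{aligned}\tag{13}$$

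With $\theta=1$, the second line gives $\mathbb E[(-v-2)_+^j]\le j\,\mathbb E[(-v-2)_+^{j-1}]+o(1)$. Hölder's inequality then bounds every moment of $v_-$. Since $\mathbb E[v]=\mathbb E[I]/\sigma\to0$, $\mathbb E|v|$ is bounded too.

Let $\gamma$ be a limit law. In the sense of distributions, (13) says that $e^{-\theta v}\gamma$ is nonincreasing on $(-\theta,\infty)$ and nondecreasing on $(-\infty,-\theta)$. As $\theta>0$ is arbitrary, $\gamma$ has a right-continuous density $f$. For $s<t<0$, letting $\theta\uparrow|t|$ and $\theta\downarrow|s|$ gives
$$f(s)e^{|t|(t-s)}\le f(t)\le f(s)e^{|s|(t-s)}.$$
Applying this along finer and finer partitions of $[s,t]$ yields $f(t)=f(s)e^{(s^2-t^2)/2}$. ∎

**The size of the backlog:** Now that the loss of nodes is controlled, Lemma 1 bounds the backlog that it creates.

**Lemma 8.** *Every moment of $|z|$ is $O(1)$.*

*Proof.* Since $z\ge-\varepsilon$, only $z_+$ needs a bound. Let
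$$k^*=\lceil bN+\sigma\rceil,\qquad\tau=N/\kappa,\qquad\Psi=\frac2\kappa\sum_{k=1}^{k^*}P_k,\qquad V=X-bN+\Psi.$$
Then $z_+\le cV_+/\tau$. Moreover
$$\Psi\le c(1+v_-)^2\tau,\qquad|\Delta\Psi|\le c(1+v_-)\sigma/\kappa.\tag{14}$$
Discarding a negligible event, assume that $|U|\le\delta N$, $v_-\le N^{1/8}$ and $I\le\sigma/4$. Then $|\Delta\Psi|\le N^{-1/4}\tau$, and $|\Delta X|=O(N)=O(\tau)$.

Put $d^\circ=-\mathcal G^\circ\Psi$, and let $d^*$ be the contribution of captures to $\langle|\Delta\Psi|\rangle$. By (6), $d^\circ\ge2(k^*-K)_+$ and $\langle|\Delta\Psi|\rangle^\circ\le3d^\circ$. Consequently
$$\mathcal GV\le-\tfrac34\sigma-\tfrac12d^\circ+d^*,\qquad\langle(\Delta V)^2\rangle/\tau\le c\big(1+N^{-1/4}(d^\circ+d^*)\big).$$
For $j\ge1$ and large $N$, Taylor's formula gives
$$\begin{aligned}\mathcal GV_+^{j+1}&\le(j+1)V_+^j\,\mathcal GV+c_j(V_+^j+\tau^j)\langle(\Delta V)^2\rangle/\tau\\&\le-\tfrac12\sigma V_+^j+c_jd^*(V_+^j+\tau^j)+c_j\tau^j(1+d^\circ).\end{aligned}\tag{15}$$

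If $d^*>0$, then $K\le k^*$ and $I\ge1$. In that case $X<k^*$, so $V\le c(1+v_-)^2\tau$. By (14) and Lemmas 6 and 7,
$$\mathbb E[d^*(V_+^j+\tau^j)]\le c_j\tau^j\frac\sigma\kappa\,\mathbb E[\Gamma(1+v_-)^{2j+1}]+o(1)=O(\sigma\tau^j).$$
In particular $\mathbb E[d^*]=O(\sigma)$. Since $\mathbb E[\mathcal G\Psi]=0$, also $\mathbb E[d^\circ]=O(\sigma)$. Taking means in (15) gives $\mathbb E[V_+^j]=O(\tau^j)$. ∎

**When the queue is long:** On the time scale $\sigma/\varepsilon$, the pair $(v,z)$ moves between captures approximately by $\dot v=1$, $\dot z=-v$. The stationary form of this statement completes the proof.

*Proof of Theorem 1(c).* The variable $z$ is bounded below uniformly in $N$. On the corresponding half-plane, let $F(v,z)$ be bounded with bounded first and second derivatives, and with $vF_z$ bounded. Taylor's formula gives
$$\mathcal GF=\frac{L_1-\Gamma}{\sigma}F_v+\frac{\varepsilon}{\sigma^2}(I-\sigma v)F_z+O\Big(\frac{L_1+\Gamma+\varepsilon^2}{N}\Big).$$
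Take means, multiply by $\sigma/\varepsilon$ and apply Lemma 6 to get
$$\mathbb E[F_v-vF_z]=\varepsilon^{-1}\mathbb E[\Gamma F_v]+o(1).$$

By Lemma 6, $\varepsilon^{-1}\mathbb E[\Gamma;|v|>A]\le\Pr\{|v|>A-1\}+o(1)$, which is small for large $A$. At a capture with $|v|\le A$ we have $X=K-I$ outside a negligible event, so $z\prec N^{-1/2}$. We may therefore replace $F_v(v,z)$ by $F_v(v,0)$ on the right and apply Lemma 6 again.

The pair $(v,z)$ is tight by Lemmas 7 and 8. Every subsequential limit thus satisfies
$$\mathbb E[F_v(v,z)-vF_z(v,z)]=\mathbb E[F_v(v,0)].\tag{16}$$

First take $F=\phi(v^2/2+z)$, with $\phi$ smooth and compactly supported. The left side of (16) vanishes, so $\mathbb E[v\phi'(v^2/2)]=0$. On $[0,\infty)$, $\phi'$ can be any smooth function of bounded support. Hence the density of $v$ is even, and by Lemma 7, $v$ is standard normal.

Next take $F=e^{-sz}J(v)$ with $s>0$ and
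$$J(v)=e^{-sv^2/2}\int_0^ve^{st^2/2}\,dt.$$
The functions $J,J',J''$ and $vJ$ are bounded, and $J'+svJ=1$. So (16) reads $\mathbb E[e^{-sz}]=\mathbb E[J'(v)]$. Gaussian integration by parts gives $\mathbb E[vJ]=\mathbb E[J']$, whence
$$\mathbb E[e^{-sz}]=\frac1{1+s}.$$
Thus $z$ converges in distribution to $\mathrm{Exp}(1)$. By Lemma 8, all its moments converge as well.

By the definition of $X$,
$$\frac{\varepsilon Q}{\lambda N}=z-\frac{\varepsilon\,(Y-bN+O(1))}{bN}.$$
The last term is bounded and tends to zero in probability. Hence $\mathbb E[(\varepsilon Q/(\lambda N))^j]\to j!$ for every $j$.

Jobs leave the queue in order of arrival, and a job's wait does not depend on later arrivals. The distributional form of Little's law [15] then states that $Q$ is mixed Poisson with parameter $\lambda NW$, so that
$$\mathbb E[Q(Q-1)\cdots(Q-j+1)]=(\lambda N)^j\,\mathbb E[W^j].$$
Therefore $\mathbb E[(\varepsilon W)^j]\to j!$ for every $j$. These moments determine the exponential law. ∎

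## VII. On the limits of the model and the analysis

**Workload:** Our proofs need single-task jobs, exponential service times and the two request sizes $1$ and $C$. The workload of [1] has multi-task jobs, Pareto times and coded redundancy, and we have not proved polynomial growth for it.

Theorem 1 does suggest a caution for that setting. The exponent depends on the *number* of small tasks in service. A policy that adds redundancy to jobs of small demand can raise this number considerably while adding little load. Whether such a policy raises the exponent in the full model is open.

**Boundary loads and finite clusters:** Stability and Theorem 2 hold for every $\rho<1$, but we do not determine the waiting time under Least-loaded when $x$ is an integer. We also give no explicit error bound for finite $N$. Table I lists leading terms, which need not be accurate at the size $N=20$ simulated in [1]. Those simulations use $R=1$, where this kind of fragmentation cannot occur.

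**Queue discipline:** Strict FIFO order is essential to our analysis, since it ties the flow of small jobs to that of large jobs. A scheduler that lets small jobs pass a blocked large job needs a separate study.

## VIII. Conclusion

We asked whether a FIFO Master-Worker cluster with least-loaded placement still acts as one pool when requests are unequal. For exponential single-task jobs that request one slot or one node, it does so in throughput but need not in delay. For non-integer $x>2$, the waiting time is asymptotically exponential. Its mean is asymptotically the time between evacuations of shared nodes, which is of order $N^{\lfloor x\rfloor-2}$. Sending small jobs to idle nodes only as a last resort restores vanishing delay at every load below one.
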